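# Data Selection by Augmentation Distance: Examples Enter and Leave the Optimal Subset Infinitely Often

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAS method of Joshi and Mirzasoleiman selects data for contrastive learning by minimizing the total expected augmentation distance between a subset and the rest of its class. Does this objective rank the examples, so that an example in the optimal subset stays there as the budget grows? We show that it does not. In the large-sample limit, **the same example can be kept and dropped infinitely many times**.

For Euclidean distances, we prove this for generic examples from every smooth, radially nonincreasing density, in every dimension at least two. For a spherical Gaussian in two or three dimensions, it holds for every example except the center. The optimal subset has a partially sampled core, surrounded by infinitely many shells that are alternately kept and dropped in full. Symmetry is not the cause: generic examples also oscillate for the uniform distribution on any bounded planar domain. Under noisy augmentations, almost every example oscillates, in every dimension.

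## 1. Introduction

Data pruning is usually described as a search for the most valuable examples. This description assumes that value is a property of an example, and that the budget only decides where to cut the list.

For contrastive learning, Joshi & Mirzasoleiman (2023) proposed an explicit objective. Within each latent class, SAS seeks the subset with the smallest total expected augmentation distance to the unselected examples. They optimize a proxy for this objective greedily, and observe that the selected examples are easy for supervised learning. Greedy selection orders the examples by construction. We ask whether the objective itself does.

In this work, we follow one example as the budget increases to half of the data. For Euclidean distances on the line, its selection rate only increases. In every higher dimension the picture is different. A partially sampled core forms inside the class, and under the conditions of Section 4.2, kept and dropped regions accumulate at its boundary. A generic example changes status infinitely often before the core reaches it. These changes are not caused by ties or sampling noise: each one affects all the examples in a neighborhood.

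The main difficulty is that in even dimensions, including the plane, the optimality condition is a nonlocal equation of order at least three, with no maximum principle. We handle it by applying one additional half-Laplacian, which turns it into a local energy inequality.

## 2. Related Work

**Data Selection.** Score-based methods assign one importance value to each example (Toneva et al., 2019). Sorscher et al. (2022) showed that the best supervised strategy changes from keeping easy examples to keeping hard ones as data becomes abundant. That is a single reversal. Iyer et al. (2026) related graph-cut objectives with squared distances to class variances and centroids. Vakayil & Joseph (2022) select subsets by minimizing energy distance. Their objective agrees with ours at half budget, but its population optimum samples uniformly at every budget.

**Metric Cuts and Interaction Energies.** Size-constrained metric cuts admit approximation schemes (Fernandez de la Vega et al., 2004) and exact algorithms on trees (Karpinski et al., 2013). These results do not describe Euclidean optimizers in higher dimensions. Hinrichs et al. (2011) computed the supremum of the distance energy over signed measures of mass one on a ball, without a density constraint. The closest structural result we know is due to Cicalese et al. (2016). In their two-phase Coulomb model, a mixed ball is surrounded by one pure annulus.

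**Chattering.** Infinitely many switches next to a singular arc is Fuller's phenomenon in optimal control (Zelikin & Borisov, 1994). See D'Ambrosio et al. (2021) for the model equation $-u''''=\operatorname{sign}u$, and McDanell & Powers (1971) for the underlying parity obstruction. In odd dimensions, our radial shells are an instance of this phenomenon. Our vanishing lemma follows the energy method of Bernis (1984). To our knowledge, the connection to metric cuts, the nonlocal cases, and the oscillation of a fixed example across budgets are new.

## 3. Problem Formulation

Consider one latent class, with examples $x_1,\dots,x_n$ drawn i.i.d. from $\mu=\rho\,dx$ on $\mathbb R^p$. Throughout, $\rho$ is bounded and has a finite first moment. It is positive and $C^2$ on a connected open set $\Omega$, and zero elsewhere.

An augmented view of $x$ is $Tx+\tau Z$, where $T$ is a bounded random matrix and $Z$ is an independent standard Gaussian. The expected augmentation distance $D(x,y)$ is the mean distance between independent views of $x$ and $y$. We consider two regimes.

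- **Euclidean:** $T$ is the identity and $\tau=0$, so $D(x,y)=|x-y|$. This is the limit of weak augmentations.
- **Noisy:** $\tau>0$, and augmentation acts injectively on finite signed measures. This holds, for example, if $T$ is the identity with probability greater than $1/2$.

With $d_{ij}=D(x_i,x_j)$, the SAS objective is

$$\min_{|S|=r}\ \sum_{i\notin S}\sum_{j\in S}d_{ij}.\tag{1}$$

For $r\le n/2$ and large $C$, this is equivalent to the source paper's maximization of the cut with weights $C-d_{ij}$ over $|S|\le r$.

Let $h_i=1$ for $i\in S$ and $h_i=-1$ otherwise. Put $\mu_n=\frac1n\sum\delta_{x_i}$, $\sigma_n=\frac1n\sum h_i\delta_{x_i}$ and $I(\sigma)=\iint D\,d\sigma\,d\sigma$. The objective equals $\frac{n^2}{4}(I(\mu_n)-I(\sigma_n))$. Thus the population problem at budget $\alpha\in(0,1)$ is

$$\max\Big\{I(\sigma):\ |\sigma|\le\rho,\ \int\sigma=2\alpha-1\Big\}.\tag{2}$$

**Theorem 3.1.** *Problem (2) has a unique solution $\sigma_\alpha$. Among feasible densities, it is characterized by the existence of a constant $\lambda_\alpha$ such that*

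$$U_\alpha(x)=\int D(x,y)\sigma_\alpha(y)\,dy-\lambda_\alpha\quad\text{satisfies}\quad\sigma_\alpha=\pm\rho\ \text{ a.e. on }\{\pm U_\alpha>0\}.\tag{3}$$

*The constant is unique. As functions of $\alpha$, the density $\sigma_\alpha$ is weakly continuous and $U_\alpha$ is continuous locally uniformly. For fixed $\alpha$, the following hold almost surely when $r/n\to\alpha$.*

1. *For any subsets within $o(n^2)$ of optimal in (1), $\sigma_n\to\sigma_\alpha$ weakly.*
2. *Let $K\subset\Omega$ be compact. For large $n$, every optimal subset contains all the examples in $K$ if $U_\alpha>0$ on $K$, and none of them if $U_\alpha<0$ on $K$.*

The limiting selection rate is therefore $\theta_\alpha=\frac12(1+\sigma_\alpha/\rho)$. By (3), $\sigma_{1/2}=0$, $U_{1/2}=0$ and $U_{1-\alpha}=-U_\alpha$.

**Definition 3.2 (Oscillating example).** A point $x\in\Omega$ is *kept* at budget $\alpha$ if $U_\alpha(x)>0$, and *dropped* if $U_\alpha(x)<0$. It *oscillates* if it is alternately kept and dropped along an infinite sequence $\alpha_1<\alpha_2<\dots<1/2$.

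## 4. The Optimal Subsets Across Budgets

Sections 4.1–4.3 concern the Euclidean regime. Proofs are in the appendices.

As a baseline, let $p=1$ and $\alpha<1/2$. Set $\sigma=-\rho$ on the two tails of mass $1/2-\alpha$ each, and $\sigma=0$ between them. Its potential is concave and is constant between the tails, so (3) holds. The optimum drops the tails and takes half of everything else, and $\theta_\alpha$ is nondecreasing in $\alpha$.

### 4.1 Finding the Mixed Core

Now let $p\ge2$ and $k=\lfloor p/2\rfloor+1$. Define

$$\Lambda_\varepsilon\psi(x)=\int_{|x-y|>\varepsilon}\frac{\psi(x)-\psi(y)}{|x-y|^{p+1}}\,dy,\qquad\Lambda=\lim_{\varepsilon\to0}\Lambda_\varepsilon .$$

The operator $\Lambda$ is a positive multiple of $(-\Delta)^{1/2}$. The Fourier transform of $|x|$ is homogeneous, and away from zero it is a negative multiple of $|\xi|^{-p-1}$. Hence, in distributions and with $c_p>0$,

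$$(-\Delta)^kU_\alpha=\begin{cases}-c_p\,\sigma_\alpha,&p\text{ odd},\\-c_p\,\Lambda\sigma_\alpha,&p\text{ even}.\end{cases}\tag{4}$$

**Theorem 4.1.** *Let $p\ge2$, and let $K\subset\Omega$ be nonempty and compact. For all $\alpha$ sufficiently close to $1/2$, $U_\alpha$ vanishes near $K$. For such $\alpha<1/2$, we have $\theta_\alpha>\theta_{1/2}$ on a set of positive measure. If $p$ is odd, then at every budget $\theta_\alpha=1/2$ a.e. on $\Omega\cap\{U_\alpha=0\}$.*

**Remark.** By Theorem 3.1, nested subsets of relative sizes $\alpha$ and $1/2$ cannot both be within $o(n^2)$ of optimal. So, for every density we consider, no ranking is asymptotically optimal at all budgets. This includes the greedy ranking.

### 4.2 Leaving the Core

We describe the boundary of the core in three cases.

- **Case 1.** $p\ge2$, $\Omega=B_R$ with $R\le\infty$, and $\rho$ is radial and nonincreasing. This includes spherical Gaussians and uniform balls.
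- **Case 2.** $p\equiv2\pmod4$, and $\rho$ is uniform on an arbitrary bounded domain.
- **Case 3.** $p\equiv3\pmod4$, with no further assumption on $\rho$.

In Case 1, $U_\alpha$ is radial by uniqueness. The *core* $C_\alpha=B_{a(\alpha)}$ is the largest centered open ball in $\Omega$, possibly empty, on which it vanishes. In Cases 2 and 3, $C_\alpha$ is the interior of $\Omega\cap\{U_\alpha=0\}$. By Theorem 4.1, the core is nonempty for an interval of budgets around $1/2$.

**Theorem 4.2.** *In Cases 1–3, $0<\theta_\alpha<1$ a.e. on $C_\alpha$, and $U_\alpha$ takes both signs in every neighborhood of every point of $\Omega\cap\partial C_\alpha$.*

*In Case 1, if $\alpha\ne1/2$ and $a(\alpha)>0$, there are radii $R>s_1>s_2>\cdots$ tending to $a(\alpha)$ such that $\theta_\alpha$ is alternately $0$ and $1$, a.e., on the shells $\{s_{j+1}<|x|<s_j\}$.*

### 4.3 Following One Example

Theorem 4.2 concerns one budget. Our main result fixes the example and varies the budget.

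**Theorem 4.3.** *In Cases 1–3, the oscillating points contain a dense $G_\delta$ subset of $\Omega$. In Case 1, moreover:*

1. *almost every point oscillates if $p$ is odd;*
2. *every point except the center oscillates if $p\in\{2,3\}$.*

Continuity of $U_\alpha$ and Theorem 3.1 give the following statement about finite datasets.

**Corollary 4.4.** *In Cases 1–3, fix $L\in\mathbb N$ and a nonempty open set $O\subset\Omega$. There are a ball $B\subset O$ and budgets $\alpha_1<\dots<\alpha_L<1/2$ with the following property. Almost surely, for all large $n$, every optimal subset of size $\lfloor\alpha_jn\rfloor$ contains all the examples in $B$ when $j$ is odd, and none when $j$ is even.*

### 4.4 Adding Noisy Augmentations

One might expect noise to remove the oscillation. It removes the core, but the oscillation remains, for a simpler reason.

**Theorem 4.5.** *In the noisy regime, for every $p\ge1$ and $\alpha\ne1/2$, we have $\theta_\alpha\in\{0,1\}$ a.e. Almost every point of $\Omega$ oscillates.*

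## 5. Conclusion

The SAS objective does not define a list of most beneficial examples. Even for a Gaussian class, membership in its optimal subset can reverse infinitely often as the budget grows.

Our results concern the optima of (1). They do not address the downstream accuracy of subsets found greedily with a proxy model, and they give no bound on the sample size needed to see $L$ reversals. In Case 1 with even $p\ge4$, and in Cases 2 and 3, we prove oscillation for generic points. We leave open whether it holds almost everywhere.

## A. Proof for Theorem 3.1

We use the following standard fact (Székely & Rizzo, 2013). If $\nu\ne0$ is a finite signed measure with total mass zero and finite first moment, then $\iint|x-y|\,d\nu\,d\nu<0$. Applied after augmentation, it shows that $I$ is strictly concave on the feasible set of (2).

**The population problem.** Write $\Phi_\sigma=\int D(\cdot,y)\,d\sigma(y)$. The set $\{|\sigma|\le\rho\}$ is weakly compact in $L^1$. The kernel $D$ is Lipschitz and is bounded by $C(1+|x|+|y|)$. Hence weak convergence in this set implies locally uniform convergence of $\Phi_\sigma$ and convergence of $I(\sigma)$. So a unique maximizer exists.

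By concavity, $\sigma$ is optimal exactly when it maximizes the linear functional $\sigma'\mapsto\int\Phi_\sigma\sigma'$. This is the threshold condition (3).

Suppose two thresholds $\lambda<\lambda'$ work. The open set $\Omega\cap\{\lambda<\Phi_\sigma<\lambda'\}$ is null, hence empty. Connectedness then forces $\sigma=\rho$ or $\sigma=-\rho$, which is infeasible.

**Continuity.** Let $\alpha_j\to\alpha$. Convex combinations of $\sigma_\alpha$ with $\pm\rho$ give competitors at $\alpha_j$ that tend to $\sigma_\alpha$. Thus every weak limit of $\sigma_{\alpha_j}$ is optimal and equals $\sigma_\alpha$. The thresholds are bounded, since otherwise this limit would be $\pm\rho$. Each of their limit points satisfies (3), so equals $\lambda_\alpha$.

**Finite samples.** Almost surely, $\mu_n\to\mu$ weakly, with convergence of first moments. Since $|\sigma_n|=\mu_n$, every subsequence has a further subsequence converging weakly to a feasible $\sigma$. Along it, $I(\sigma_n)\to I(\sigma)$ and $\Phi_{\sigma_n}\to\Phi_\sigma$ locally uniformly.

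For a competitor, select each $x_i$ independently with probability $\theta_\alpha(x_i)$, and change $o(n)$ choices to meet the budget. By the law of large numbers, its energy tends to $I(\sigma_\alpha)$. This proves part 1.

For part 2, let $S$ be optimal, $i\in S$ and $j\notin S$. Swapping $i$ and $j$ changes $n^2I(\sigma_n)$ by

$$4n\big(\Phi_{\sigma_n}(x_j)-\Phi_{\sigma_n}(x_i)\big)+4(d_{ii}+d_{jj}-2d_{ij}),$$

which must be nonpositive. Suppose $U_\alpha\ge2\varepsilon>0$ on $K\neq\emptyset$. Since $U_\alpha$ is not positive throughout $\Omega$, there is a ball in $\Omega$ on which $0<U_\alpha<\varepsilon$. By part 1, this ball eventually contains a selected example. For large $n$, swapping it with an unselected example in $K$ would increase $I$. The negative case is symmetric. ∎

## B. Proof for Theorem 4.1

Derivatives of $|x|$ of order at most $p$ are locally integrable, so $U_\alpha\in C^p$. Note that $2\le k\le p$. Below, $\nabla^k$ is the full tensor of $k$th derivatives, and $c,C$ are positive constants that may change between lines. Put

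$$G^\pm_\varepsilon(\alpha,x)=\int_{|x-y|>\varepsilon}\frac{\rho(y)\mp\sigma_\alpha(y)}{|x-y|^{p+1}}\,dy.$$

This function is nonnegative, continuous in $(\alpha,x)$, and increases as $\varepsilon$ decreases. Call $x\in\Omega$ *slack at $\alpha$* if $p$ is odd, or if both $G^\pm_\varepsilon(\alpha,x)$ tend to infinity as $\varepsilon\to0$.

**Lemma B.1.** *Suppose every point of a compact set $K\subset\Omega$ is slack at $\alpha_0$. There are an open set $O\supset K$ and $c>0$ such that, for $\alpha$ near $\alpha_0$,*

$$\int\nabla^kU_\alpha\cdot\nabla^k\psi+c\int|\psi|\le0\tag{5}$$

*for every $\psi\in W^{k,\infty}$ that is compactly supported in $O$ and has the form $\phi U_\alpha$ with $\phi\ge0$.*

*Proof.* By mollification, (4) can be tested with $\psi$. For odd $p$, the claim follows from $\int\sigma_\alpha\psi=\int\rho|\psi|$.

For even $p$, $\Lambda_\varepsilon\psi\to\Lambda\psi$ uniformly because $\psi\in C^{1,1}$. At a point where $\sigma_\alpha=\pm\rho$, we have $\pm\Lambda_\varepsilon\sigma_\alpha=\Lambda_\varepsilon\rho+G^\pm_\varepsilon$. Since $\Lambda_\varepsilon$ is symmetric,

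$$\int\nabla^kU_\alpha\cdot\nabla^k\psi=-c_p\lim_{\varepsilon\to0}\sum_\pm\int_{\{\pm U_\alpha>0\}}|\psi|\,\big(\Lambda_\varepsilon\rho+G_\varepsilon^\pm\big).\tag{6}$$

Near $K$ we have $|\Lambda_\varepsilon\rho|\le M$ uniformly in $\varepsilon$, since $\rho$ is bounded and locally $C^2$. By compactness, there is $\delta>0$ with $G^\pm_\delta(\alpha_0,\cdot)>M+1$ on $K$. This inequality persists near $\{\alpha_0\}\times K$ and for all $\varepsilon\le\delta$. Now (6) gives (5). ∎

**Lemma B.2.** *For each $c>0$ there is $\varepsilon_0>0$ with the following property. Suppose $u\in C^k(\overline{B_2})$ satisfies (5) in place of $U_\alpha$, for all $\psi=\phi u$ with $0\le\phi\in C_c^\infty(B_2)$. If $\|u\|_{L^1(B_2)}\le\varepsilon_0$, then $u=0$ on $B_1$.*

*Proof.* Let $1\le s<s+\delta\le2$. Take a cutoff $0\le\eta\le1$ compactly supported in $B_{s+\delta}$, equal to one on $B_s$, with $|\nabla^j\eta|\le C\delta^{-j}$. Put

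$$Y(s)=\|u\|_{L^2(B_s)},\qquad E_j=\delta^j\|\eta^j\nabla^ju\|_{L^2(B_{s+\delta})}.$$

Integration by parts gives $E_j^2\le CE_{j-1}(E_j+E_{j+1})$ for $0<j<k$. By Young's inequality and induction, $E_j\le\varepsilon E_k+C_\varepsilon E_0$ for $j<k$ and every $\varepsilon>0$. With $\phi=\eta^{2k}$, the Leibniz rule gives

$$E_k^2+c\,\delta^{2k}\|u\|_{L^1(B_s)}\le CE_k\sum_{j<k}E_j.$$

Consequently,

$$\|\nabla(\eta u)\|_2\le C\delta^{-1}Y(s+\delta),\qquad\|u\|_{L^1(B_s)}\le C\delta^{-2k}Y(s+\delta)^2.\tag{7}$$

Nash's inequality states that $\|v\|_2\le C\|\nabla v\|_2^\vartheta\|v\|_1^{1-\vartheta}$, where $\vartheta=p/(p+2)$. Applied to $\eta u$, it yields

$$Y(s)\le C\big(\delta^{-1}Y(s+\delta)\big)^\vartheta\|u\|_{L^1(B_{s+\delta})}^{1-\vartheta}.\tag{8}$$

Iterating (8) along the radii $2-2^{-j-1}$, and using $Y(2)<\infty$, gives $Y(3/2)\le C\varepsilon_0$.

Next, (7) and (8) give $Y(s)\le C\delta^{-2k}Y(s+2\delta)^{2-\vartheta}$. Thus $Y_j=Y(1+2^{-j-1})$ satisfies $Y_{j+1}\le C4^{kj}Y_j^{2-\vartheta}$. The exponent exceeds one, so $Y_j\to0$ if $\varepsilon_0$ is small enough. ∎

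The two lemmas and the continuity of $U_\alpha$ in $\alpha$ give the following.

**Lemma B.3.** *If $x$ is slack at $\alpha_0$ and $U_{\alpha_0}$ vanishes near $x$, then $U_\alpha$ vanishes on a fixed neighborhood of $x$ for all $\alpha$ near $\alpha_0$.*

*Proof of Theorem 4.1.* Every point of $\Omega$ is slack at $1/2$, because $\sigma_{1/2}=0$. Lemma B.3 and compactness prove the first claim.

If $\alpha<1/2$ and $\sigma_\alpha\le0$ a.e., then $\Delta U_\alpha(x)=(p-1)\int\sigma_\alpha(y)|x-y|^{-1}dy<0$ everywhere. This contradicts the first claim, and proves the second.

For odd $p$, (4) gives $U_\alpha\in H^{2k}_{\rm loc}$. Its derivatives up to order $2k$ vanish a.e. on its zero set, and hence so does $\sigma_\alpha$. ∎

## C. Proof for Theorem 4.2

We omit the subscript $\alpha$ when it is fixed. By the symmetry $\alpha\leftrightarrow1-\alpha$, to prove that both signs occur it suffices to rule out $U\ge0$ near a boundary point of the core.

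### C.1 The core is slack

Let $p$ be even. We use Riesz's Poisson formula (Landkof, 1972). If $\sigma$ is bounded and $\Lambda\sigma=0$ in $B(z,s)$, then a.e. in that ball

$$\sigma(x)=c\int_{|y-z|>s}\Big(\frac{s^2-|x-z|^2}{|y-z|^2-s^2}\Big)^{1/2}\frac{\sigma(y)}{|x-y|^p}\,dy,$$

and the kernel has mass one. The distributional version follows from the smooth one by mollifying on slightly smaller balls.

Suppose $U=0$ on a ball $B(z,s)$ whose closure lies in $\Omega$, with $z=0$ in Case 1. The formula applies by (4). In Cases 1 and 2, the number $M=\inf_{B(z,s)}\rho>0$ bounds $\rho$ outside the ball, and $\rho<M$ far away. Averaging $M-|\sigma|\ge M-\rho$ against the kernel gives

$$\rho(x)-|\sigma(x)|\ge c\,(s^2-|x-z|^2)^{1/2}\quad\text{a.e. in }B(z,s).\tag{9}$$

Every point $x_0$ of the **closed** ball is therefore slack. For a boundary point, the integrand of $G^\pm_\varepsilon$ is at least $c|x_0-y|^{-p-1/2}$ on an interior cone.

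Together with Theorem 4.1, (9) proves that $0<\theta<1$ a.e. on the core. By Lemma B.3, in all three cases,

$$\{(\alpha,x):x\in C_\alpha\}\text{ is open}.\tag{10}$$

In Case 1, this makes $a$ lower semicontinuous. It is upper semicontinuous by continuity of $U_\alpha$. Hence $a$ is continuous, with $a(1/2)=R$.

### C.2 Radial densities

Write $U(s)$ for the radial profile.

**Lemma C.1.** *Let $0<a(\alpha_0)<R$. There is $b>a(\alpha_0)$ such that, for $\alpha$ near $\alpha_0$, the functions $U_\alpha,U_\alpha',\dots,U_\alpha^{(k-1)}$ have no common zero in $(a(\alpha),b]$. In particular, the zeros of $U_\alpha$ there are isolated.*

*Proof.* Apply Lemma B.1 to the closed core, and choose $b$ with $\overline{B_b}\subset O\cap\Omega$. At a common zero $s$, the function $\psi=U_\alpha1_{B_s}$ belongs to $W^{k,\infty}$. Then (5) forces $U_\alpha=0$ on $B_s$, contradicting $s>a(\alpha)$. The last claim follows from Rolle's theorem. ∎

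**Reduction to one variable.** Write $\sigma(x)=f(|x|^2)$, $A=a^2>0$ and $q=(p-1)/2$. For $0<\gamma\le q$, define the continuous function

$$J^\gamma f(t)=\frac1{\Gamma(\gamma)}\int_t^\infty(v-t)^{\gamma-1}f(v)\,dv.$$

Let $P=J^qf$. Let $w=J^1f$ for odd $p$, and $w=J^{1/2}f$ for even $p$. Since $J^\gamma J^{\gamma'}=J^{\gamma+\gamma'}$, we have $P^{(k-2)}=(-1)^kw$.

Every one-dimensional marginal of $\sigma$ has density $u\mapsto\pi^qP(u^2)$. Also, $|x|$ is a constant times the average of $|\langle x,\omega\rangle|$ over unit vectors $\omega$. Taking the Laplacian of this average gives

$$\Delta U(s)=c\,s^{2-p}\int_0^{s^2}(s^2-t)^{q-1}t^{-1/2}P(t)\,dt.\tag{11}$$

Abel integration is injective, so $P=0$, and hence $w=0$, on $[0,A]$. If $a=R$, the marginal vanishes entirely, which forces $\alpha=1/2$. Assume from now on that $a<R$.

Integrating from $A$, applying (11), and integrating the radial Laplacian from $a$, we obtain

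$$w<0\text{ on }(A,b^2]\quad\Longrightarrow\quad(-1)^{k-1}U>0\text{ on }(a,b].\tag{12}$$

**There is no first shell.** Suppose $U\ge0$ just outside the core. By Lemma C.1, $\sigma=\rho$ a.e. on some annulus $\{a<|x|<b\}$. Take $b\le R$ maximal. Since $w(A)=0$, we must have $b<R$.

We claim that $w(t)<0$ for $A<t\le b^2$. For odd $p$, this follows from $w(t)=-\int_A^tf$. For even $p$, put

$$\chi(v)=(v-A)^{-1/2}-1_{\{v>t\}}(v-t)^{-1/2}\qquad(v>A).$$

This function is positive before $t$, negative after $t$, and integrable with integral zero. Let $M>0$ be the value of $\rho$ at radius $\sqrt t$. By monotonicity, $f\ge M$ a.e. on $(A,t)$ and $f\le M$ a.e. on $(t,\infty)$, with strict inequality far away. Hence

$$\sqrt\pi\,\big(w(A)-w(t)\big)=\int_A^\infty\chi\,(f-M)>0,$$

which proves the claim.

If $k$ is even, (12) contradicts $U\ge0$. If $k$ is odd, it gives $U(b)>0$, contradicting the maximality of $b$. So both signs occur arbitrarily close to the core. The zeros are isolated, so the sign changes form the required sequence $s_j\downarrow a$.

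### C.3 Uniform densities on arbitrary domains

In Case 2, $k$ is even and $2k=p+2$. We first express $\sigma$ in the core in terms of $U$.

For $\psi\in C_c^\infty(C_\alpha)$, put $\chi=(-\Delta)^{k-1}\Lambda\psi$. Then $\int\chi=0$. We have $(-\Delta)^{k-1}|x|=-c|x|^{1-p}$, and $|x|^{1-p}$ is a positive multiple of the fundamental solution of $\Lambda$. Therefore $\int U\chi=-c\int\sigma\psi$. Since $k-1$ is odd, direct differentiation gives $\chi(y)=c\int\psi(x)|x-y|^{-2p-1}dx$ off the support of $\psi$. Thus

$$\sigma(x)=-c\int U(y)|x-y|^{-2p-1}dy\quad\text{a.e. in }C_\alpha.\tag{13}$$

We use this continuous representative of $\sigma$ in the core.

Suppose $U\ge0$ on a ball $B\subset\Omega$ that meets $\partial C_\alpha$. Choose a ball $B'=B(z,s)\subset C_\alpha$ whose closure lies in $B$ and contains a point $x_0\in\partial C_\alpha$. By (13), on $B'$,

$$\rho-\sigma=F+H,\qquad F(x)=c\int_BU(y)|x-y|^{-2p-1}dy,$$

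where $H$ is smooth in $B$. The function $F$ is lower semicontinuous by Fatou's lemma, and is bounded on $B'$. Hence $F(x_0)<\infty$, which implies

$$\int_{B(x_0,2\delta)}U=o(\delta^{2p+1}).\tag{14}$$

Let $x_t=(1-t)x_0+tz$ for $0<t<1$. For $y\notin B'$,

$$|x_t-y|^2=(1-t)|x_0-y|^2+t|z-y|^2-t(1-t)s^2\ge(1-t)|x_0-y|^2.$$

So $F(x_t)\le F(x_0)+O(t)$. Combining this with (9), we get

$$c\sqrt t\le(\rho-\sigma)(x_t)\le F(x_0)+H(x_0)+O(t).$$

It follows that $F(x_0)+H(x_0)>0$. By lower semicontinuity, $\rho-\sigma\ge c$ on $B'$ near $x_0$.

For small $\delta$, integrating over $B'\cap\{3\delta<|y-x_0|<4\delta\}$ gives $G^+_\varepsilon\ge c/\delta$ on $B(x_0,2\delta)$ whenever $\varepsilon\le\delta$. Also, $\Lambda_\varepsilon\rho\ge0$ in $\Omega$. Since $U\ge0$ on this ball, (6) gives (5) there with constant $c/\delta$.

The rescaled function $u(x)=\delta^{-p-1}U(x_0+\delta x)$ therefore satisfies (5) on $B_2$ with a constant independent of $\delta$. By (14), its $L^1$ norm tends to zero. Lemma B.2 shows that $U$ vanishes near $x_0$, a contradiction.

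### C.4 Arbitrary densities

In Case 3, $p$ is odd and $k$ is even. Suppose $U\ge0$ on a ball $B\subset\Omega$. Then $\sigma\ge0$ a.e. on $B$ by Theorem 4.1, so $\Delta^kU\le0$ there.

For $z\in B\cap C_\alpha$, let $\bar U$ be the spherical average of $U$ about $z$. It vanishes near $z$. Integrating the radial Laplacian $k$ times gives $\bar U\le0$ on the largest ball about $z$ contained in $B$. Hence $U=0$ on that ball. Taking $z$ close to a point of $B\cap\partial C_\alpha$ would give a contradiction, so no such point exists. ∎

## D. Proof for Theorem 4.3

For rational $\beta\in(0,1/2)$, define the relatively closed sets

$$E_\beta^\pm=\{x\in\Omega:\ \pm U_\alpha(x)\ge0\text{ for all }\alpha\in[\beta,1/2]\},\qquad N_\beta=E_\beta^+\cap E_\beta^-,$$

and put $N=\bigcap_\beta N_\beta$.

As $\alpha\to0$, $U_\alpha+\lambda_\alpha$ tends to the strictly concave function $-\int|x-y|\rho(y)\,dy$. The set $N$ lies in one of its level sets, so $N$ is null and nowhere dense.

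Every point $x$ outside $N\cup\bigcup_{\beta,\pm}(E_\beta^\pm\setminus N_\beta)$ oscillates. Indeed, let $\alpha_*=\sup\{\alpha\le1/2:U_\alpha(x)\ne0\}$. For each rational $\beta<\alpha_*$, the point lies in neither $E_\beta^+$ nor $E_\beta^-$. So $U_\alpha(x)$ takes both signs on $[\beta,\alpha_*)$.

It remains to show that $E_\beta^\pm\setminus N_\beta$ is small. The two signs are treated identically.

**Generic points.** Let $B\subset E_\beta^+$ be an open ball. The set

$$\{\alpha\in[\beta,1/2]:B\subset C_\alpha\}$$

contains $1/2$ and is closed. It is also relatively open. By (10), the center of $B$ remains in the core at nearby budgets, and by Theorem 4.2, $B$ cannot meet the boundary of the core. So this set is the whole interval, and $B\subset N_\beta$.

Thus $E_\beta^+\setminus N_\beta$ lies in the boundary of a relatively closed set, and is nowhere dense. Baire's theorem proves the first claim.

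**Almost every point, for odd $p$ in Case 1.** Identify radial sets with sets of radii, and let $s\in E_\beta^+\setminus N_\beta$ with $s>0$. By continuity of $a$, some $\alpha\in[\beta,1/2)$ has $a(\alpha)=s$.

Suppose $s$ is a Lebesgue density point of $E_\beta^+$. By Lemma C.1, $\sigma_\alpha=\rho$ on a set of radii with right density one at $s$. Therefore $w(t)=-\int_{s^2}^tf<0$ for $t$ slightly above $s^2$. By (12), $U_\alpha$ has one sign just outside the core, contradicting Theorem 4.2. By the Lebesgue density theorem, $E_\beta^+\setminus N_\beta$ is null.

**Every point, for $p\in\{2,3\}$ in Case 1.** Here $k=2$. Fix $0<s<R$, and let $\alpha^*=\inf\{\alpha:a(\alpha)\ge s\}$. The strictly concave limit above shows that $\alpha^*>0$. By continuity, $a(\alpha^*)=s$ and $\alpha^*<1/2$.

Suppose $U_\alpha(s)\ge0$ on some interval $[\alpha_1,\alpha^*)$. By Lemma C.1, we can choose $b>s$ and increase $\alpha_1$ so that, throughout this interval, $U_\alpha(b)\ne0$ and all zeros in $[s,b]$ are simple.

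Let $m(\alpha)<\infty$ count the zeros in $(s,b)$ at which $U'_\alpha>0$. The derivative is jointly continuous, since $\nabla U_\alpha(x)=\int\frac{x-y}{|x-y|}\sigma_\alpha(y)\,dy$. Simple interior zeros therefore persist. No zero with positive slope can enter through $s$, because $U_\alpha(s)\ge0$. Hence $m$ is locally constant, and so constant on $[\alpha_1,\alpha^*)$.

However, $U_{\alpha^*}$ changes sign infinitely often in $(s,b)$, so $m(\alpha)\to\infty$ as $\alpha\uparrow\alpha^*$. This is a contradiction. Counting zeros with negative slope rules out $U_\alpha(s)\le0$ in the same way. Thus every point at radius $s$ oscillates. ∎

## E. Proof for Theorem 4.5

Let $\kappa(z)=\mathbb E|z+\sqrt2\,\tau Z|$, so that $D(x,y)=\mathbb E\,\kappa(Tx-T'y)$ with $T'$ an independent copy of $T$. As a Gaussian convolution, $\kappa$ extends to an entire function satisfying

$$|\kappa(z+i\zeta)|\le e^{|\zeta|^2/(4\tau^2)}\kappa(z).$$

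Since $T$ is bounded and $\mu$ has a finite first moment, $U_\alpha$ is real analytic.

As $t\to\infty$, $U_\alpha(tx)/t\to(2\alpha-1)\mathbb E|Tx|$. Injectivity excludes $T=0$ almost surely. So for $\alpha\ne1/2$, $U_\alpha$ is not identically zero and its zero set is null. This proves the first claim.

Now take $\alpha_j\uparrow1/2$. For fixed $j_0$, let $E$ be the set of points kept at every $\alpha_j$ with $j\ge j_0$. By weak continuity,

$$\mu(E)=\int_E\sigma_{\alpha_j}\longrightarrow\int_E\sigma_{1/2}=0.$$

The same argument applies to points that are eventually always dropped. Almost every point is either kept or dropped at each $\alpha_j$, so almost every point has each status infinitely often. ∎
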